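# Minimax individualized treatment rules for every treatment hierarchy and every design

Claude

*Autonomous unpublished manuscript*

**Abstract:** Treatments are often arranged in a tree of classes and subclasses, and some are prescribed far less often than others. Fan, Lu, Zhao, Fu and Liu (2022) bounded the excess risk of top–down individualized treatment rules on such trees. Their guarantee needs a dominating path and involves an exponent that is undetermined in general. For linear learning, we remove these conditions and find the best possible bound. With $n$ patients and $p\ge 6$ covariates, the minimax regret is $\min\{1,(p\Phi/n)^{1/2}\}$ up to universal constants, for every tree and every vector of lower bounds on the propensity scores. The index $\Phi$ is an explicit sum over the tree. It can be smaller than the complexity in general multi-action bounds by a factor close to the number of treatments. The rate is attained by maximizing the empirical value, and it improves under a margin condition. We also show that, for nonnegative rewards, a change of decoding makes the original convex criterion Fisher consistent without a dominating path.

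**Keywords and phrases:** Fisher consistency, hierarchical classification, minimax regret, outcome weighted learning, precision medicine.

## 1. Introduction

Patients with the same diagnosis can benefit from different therapies. An individualized treatment rule (ITR) uses covariates to choose among them, and is judged by the mean outcome it produces [17]. Outcome weighted learning [21] estimates such a rule by weighted classification. Recent work on its surrogate losses includes Wang [19] for two treatments and Laha et al. [15] for several treatments and stages.

A second literature studies the regret of rules that maximize an estimated value. Kitagawa and Tetenov [14] and Athey and Wager [1] treat two treatments. Zhou, Athey and Wager [22] allow $K$ treatments and bound the regret by an entropy integral times a worst-case standard error. Jin et al. [13] need overlap only along the optimal rule. Design-dependent characterizations for offline bandits with a given class of rewards appear in [23].

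When treatments form a tree, it is natural to choose a class first and then refine the choice. Beygelzimer and Langford [4] train such rules from the leaves upward. For binary trees with a halfspace in $\mathbb R^p$ at each node, Daniely, Sabato and Shalev-Shwartz [7] place the Natarajan and graph dimensions between $p(K-1)$ and $O(pK\log(pK))$. Combining a parameter count with the general regret bounds gives the order
$$
\{pK\log K/(n\pi_{\min})\}^{1/2},\tag{1.1}
$$
where $\pi_{\min}$ is the smallest propensity score. This expression ignores both the shape of the tree and the positions of the rare treatments.

Fan et al. [10] introduced hierarchical outcome-weighted angle-based learning (HOAL). Their Theorem 2 and Corollary 1 give an excess risk of order $\delta_n^{2\alpha}$, where $\delta_n^2$ is the rate for the surrogate risk. To compare with the optimal ITR, they require a dominating path and a condition on negative rewards (their Assumptions 1–2). The exponent $\alpha$, a variance bound and an entropy bound are assumed (their Assumptions 3–5). Estimated propensity scores must have error $o_p(\delta_n^2)$. The rate is made explicit for one distribution on a three-layer tree, where it is $(\log n/n)^{1/2}$.

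This paper makes three contributions. First, for linear learning we bound the excess risk without any of their Assumptions 1–5, and with a much weaker requirement on estimated propensity scores. The estimator minimizes the weighted 0–1 loss from which HOAL is derived. The bound is never of larger order than (1.1), and it can reduce the required sample size by a factor of order $K/\log\log K$. Second, we prove a matching lower bound for every tree and every design. To our knowledge, these two bounds are the first to determine this minimax regret. Third, for the convex HOAL criterion itself, we give a decoding that needs no dominating path and has an explicit exponent $\alpha$.

Section 2 describes the estimators and the complexity index. Section 3 states the theory, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Methodology

We first fix the model and the class of rules, and then define the index that governs the rate.

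### 2.1. Individualized treatment rules on a tree

The $K\ge2$ treatments are the leaves of a rooted tree. An internal node $v$ has $q_v\ge2$ children and $K_v$ leaves below it. Put $d_v=q_v-1$, and $d_a=0$ for a leaf $a$. Write $z'\preceq z$ if $z'$ equals $z$ or descends from it.

We observe $n$ independent copies of $(X,A,R)$, consisting of covariates in $\mathbb R^p$, a treatment and a reward. The propensity scores $\Pr(a|x)$ are positive. Let $\mu(x,a)=E(R\mid X=x,A=a)$. The excess risk of a rule $D$ is
$$
e(D)=E\{\max_a\mu(X,a)-\mu(X,D(X))\}.
$$
Let $\Delta(x)$ be the difference between the two largest entries of $\mu(x,\cdot)$.

**Assumption A.** $|R|\le1$, and $\Pr(a|x)\ge\pi_a$ for all $x$ and $a$. Here $\pi_a>0$ and $\sum_a\pi_a\le1$.

**Assumption B.** For some $\gamma\ge0$ and $C_0\ge1$, $P\{\Delta(X)\le t\}\le C_0t^\gamma$ for all $t>0$.

We call $\pi=(\pi_a)$ the design. Equal $\pi_a$ correspond to the overlap condition of [10]. Assumption B always holds with $\gamma=0$.

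### 2.2. Top–down rules and outcome weighted learning

HOAL gives each nonroot node $c$ the score $g_c(x)=\langle f(x),\xi_c\rangle$, where $f(x)\in\mathbb R^{K-1}$ and $\xi_c$ is the embedded node. The top–down rule $D_f$ starts at the root and repeatedly moves to the child with the largest score. Ties go to the leftmost child.

In the embedding of [10], the displacements from a parent to its children form a regular simplex, and different parents use orthogonal subspaces. Score differences among siblings can therefore be chosen freely and separately at each parent. In particular, *linear learning*, in which $f$ is affine, yields exactly the class $\mathfrak D$ of top–down rules with arbitrary affine scores.

Given estimated propensity scores $\hat\pi$, let $\hat D$ maximize
$$
\hat{\mathcal V}(D)=\frac1n\sum_{i=1}^n\frac{R_i\,I\{D(X_i)=A_i\}}{\hat\pi(A_i|X_i)}\tag{2.1}
$$
over $\mathfrak D$. This is equivalent to minimizing the empirical weighted 0–1 loss in [10]. It involves no tuning parameter.

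### 2.3. A complexity index

Round the inverse propensity bounds up to $w_a=2^{\lceil\log_2(1/\pi_a)\rceil}$. At a leaf put $W_a=w_a$ and $h_a=0$.

Proceed upward through the tree. At an internal node $v$, fix a child $c$ that maximizes $(W_c,h_c)$ lexicographically, call it *principal*, and set
$$
W_v=W_c,\qquad h_v=d_v+h_c.
$$
The other $d_v$ children are the *side children*, forming the set $\mathrm{Side}(v)$. Let $a(z)$ be the leaf reached from $z$ by following principal children. Thus $W_v$ measures the rarest treatment below $v$, and $h_v$ counts the siblings passed on the way to $a(v)$. Finally, put
$$
\Gamma_z=\sum_{v\preceq z}d_vW_v,
$$
and write $W$ and $\Gamma$ for the values at the root.

**Definition 1.** The index of the tree and design is $\Phi=\Phi_1+\Phi_2+\Phi_3$, where
$$
\Phi_1=\sum_vd_vW_v\log(1+h_v),\qquad
\Phi_2=\sum_v\sum_{u\in\mathrm{Side}(v)}W_v\log\Big(1+\frac{\Gamma_u}{W_v}\Big),
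$$
$$
\Phi_3=\sum_v\sum_{u\in\mathrm{Side}(v)}W_u\log\Big(1+\frac{\Gamma_v}{W_u}\Big).
$$

The first sum is the cost of learning the intersection of halfspaces that leads to a rare treatment. The other two are the costs of locating a small group of patients who should leave a side branch or enter one.

**Proposition 1.** *We have $\Gamma\log2\le\Phi\le3\Gamma\log K$ and $\Gamma\le2(K-1)/\min_a\pi_a$. If all $\pi_a$ are equal, then $\Phi_3=W\sum_vd_v\log K_v$ and $\Phi\le3\Phi_3$.*

## 3. Statistical theory

We begin with the convex criterion and then turn to the main result, the optimal rate. Constants $c,C>0$ are universal unless a dependence is stated.

### 3.1. Fisher consistency

Suppose $R\ge0$, and put $\mu_z=E(R\mid X=x,A\preceq z)$. The conditional HOAL risk at $x$ with loss $\ell$ is $\sum_vL_v$, where
$$
L_v(g)=\sum_{c\ne c'}\mu_c\,\ell(g_c-g_{c'})
$$
and the sum runs over ordered pairs of children of $v$ [10, Section C.2]. Let $e_V(f)=E\sum_v\{L_v-\inf L_v\}$ be the excess surrogate risk.

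At each $v$, consider the Markov chain that jumps from child $c$ to child $c'$ at rate $-\ell'(g_c-g_{c'})$. With $\sigma$ its stationary law, set
$$
\varrho_c=\frac{\sigma_c}{\sum_{c'}\Pr(A\preceq c'\mid A\preceq v,X=x)\,\sigma_{c'}}.
$$
Let $\tilde D_f(x)$ be a leaf that maximizes the product of $\varrho_c$ along its path. This construction combines pairwise coupling [20] with the path products of probabilistic classifier trees [8].

**Theorem 1.** *Let $R\ge0$ and $\mu>0$, and let $\ell$ be convex and differentiable with $\ell'<0$.*

*(a) If $f(x)$ minimizes the conditional HOAL risk, then $\tilde D_f(x)$ is an optimal treatment.*

*(b) Suppose also that $1\le\mu\le3$, that $\ell$ is bounded below, and that $\ell'$ is locally Lipschitz. Under Assumption B, every measurable $f$ satisfies*
$$
e(\tilde D_f)\le C\,e_V(f)^{(1+\gamma)/(2+\gamma)},
$$
*where $C$ depends only on $\ell$, the tree, $\gamma$ and $C_0$.*

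The conditions on $\ell$ in (a) are those of Theorem 1 in [10]. Part (b) covers the exponential and deviance losses, and applies to rewards in $[-1,1]$ after adding 2. It converts any surrogate risk bound for a HOAL fit, including a kernel fit, into an excess risk bound with $\alpha\ge1/2$.

**Remark 1.** No such uniform inequality holds for $D_f$, even with a dominating path. Let the root have two children. One is a leaf of mean $2-\epsilon$, and the other has two equally likely leaves of means 3 and 1. Use optimal scores at the lower node, and favor the single leaf by $\epsilon$ at the root. Then $e_V(f)\to0$ as $\epsilon\to0$, whereas $e(D_f)=1+\epsilon$.

### 3.2. Convergence rate of excess risk

The estimate $\hat\pi$ may use the same sample as (2.1). Denote its relative error by
$$
\hat s=\max_{i\le n}\left|\frac{\Pr(A_i|X_i)}{\hat\pi(A_i|X_i)}-1\right|.
$$

**Theorem 2.** *Suppose Assumption A holds. Fix $D_0\in\mathfrak D$, $s\in[0,1]$ and $y\ge0$, and put*
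$$
\delta_\gamma=\{(p\Phi+Wy)/n\}^{1/(2+\gamma)}.
$$
*Each of the following holds with probability at least $1-\exp(-y)-P(\hat s>s)$.*

*(a) $e(\hat D)\le e(D_0)+C(\delta_0+s)$.*

*(b) Under Assumption B, $e(\hat D)\le3e(D_0)+C(\delta_\gamma+s)^{1+\gamma}$, where $C$ depends only on $\gamma$ and $C_0$.*

The optimal ITR need not belong to $\mathfrak D$. For a fixed tree, design and dimension, a propensity error $O_p(n^{-1/(2+\gamma)})$ preserves the rate. By comparison, Theorem 3 of [10] requires $o_p(\log n/n)$ in their linear example.

The next theorem shows that $\Phi$ is the right index.

**Theorem 3.** *Fix any tree, any design, $p\ge6$ and $n\ge1$. Let $\check D$ be any estimated rule. It may use the true propensity scores and need not belong to $\mathfrak D$.*

*(a) Some distribution satisfying Assumption A has an optimal ITR in $\mathfrak D$ and*
$$
E\,e(\check D)\ge c\min\{1,(p\Phi/n)^{1/2}\}.
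$$

*(b) Suppose all $\pi_a$ are equal, and let $\gamma\ge0$. Some distribution satisfying Assumptions A and B with $C_0=1$ has an optimal ITR in $\mathfrak D$ and*
$$
E\,e(\check D)\ge c_\gamma\min\{1,(p\Phi/n)^{(1+\gamma)/(2+\gamma)}\},
$$
*where $c_\gamma>0$ depends only on $\gamma$. If $\pi_a=1/K$, the distribution can also be chosen to satisfy Assumptions 1–2 of [10].*

**Corollary 1.** *With known propensity scores, for every tree, every design, $p\ge6$ and $n\ge1$,*
$$
\inf_{\check D}\ \sup_{P}\ \Big\{E\,e(\check D)-\inf_{D\in\mathfrak D}e(D)\Big\}\asymp\min\Big\{1,\sqrt{p\Phi/n}\Big\}.
$$
*The supremum is over distributions satisfying Assumption A, and the constants are universal.*

**Remark 2.** For binary VC classes, Hanneke, Wang and Xu [12] obtained the optimal rate under a margin condition, without the logarithmic factor of the classical bounds [16]. Stratifying patients by the size of $\Delta$, as we do in Theorem 2(b), is in the same spirit. The contribution here is the dependence on the tree and the design.

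## 4. Examples

**Example 1 (equal propensity bounds).** Proposition 1 gives $\Phi\asymp\pi_{\min}^{-1}\sum_vd_v\log K_v$. The sum has order $K$ for a complete binary tree. It has order $K\log K$ for a flat tree, and for a binary tree that splits off one leaf at a time.

Under uniform randomization, a complete binary tree with $k$ layers thus has minimax regret of order $\min\{1,2^k(p/n)^{1/2}\}$. By Theorem 3(b), Assumptions 1–2 of [10] do not improve this order.

**Example 2 (one rare treatment).** Take a complete binary tree with $K\ge4$. Let $\pi_a=1/(2K)$, except for one treatment with bound $\pi_0\le1/(4K)$. Write $w=2K$.

Nodes off the path of the rare treatment contribute $O(wK)$ to $\Phi$. The node at height $j$ on that path has $h_v=j$ and $\Gamma_v\le jW+2^jw$, and its side child has $\Gamma_u\le2^jw$. Its contribution is therefore $O\{W\log(1+j)+2^jw\}$. The sum $\Phi_1$ supplies a matching lower bound, so
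$$
\Phi\asymp K^2+\frac{\log K\,\log\log K}{\pi_0}.
$$
At $\pi_0=K^{-2}$, this is smaller by a factor of order $K/\log\log K$ than the quantity $K\log K/\pi_0$ in (1.1). For a flat tree with the same design, (1.1) is sharp.

## 5. Discussion

We have determined the minimax regret of linear top–down rules for every hierarchy and design. The hierarchy matters most when treatments are unequally represented, since a rare treatment is involved only in the decisions on its own path.

Several limitations remain. Maximizing (2.1) is computationally hard in general, and we do not claim that convex HOAL attains the minimax rate. Theorem 2 allows any fixed map into $p$ features but does not cover infinite-dimensional kernels. The decoding in Theorem 1 uses the propensity scores and may visit the whole tree. Finally, we have no matching lower bound when $p<6$, or when $\gamma>0$ and the $\pi_a$ differ.

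## Appendix A: Conclusions in Section 2 and auxiliary results

### A.1. Proof of Proposition 1

Since $\sum_{v'\preceq v}d_{v'}=K_v-1$, we have $1\le h_v\le K_v-1$ and $\Gamma_u\le\Gamma_v\le(K_v-1)W_v$. The function $x\log(1+\Gamma_v/x)$ increases in $x$. Hence each $\Phi_i$ is at most $\sum_vd_vW_v\log K_v$, with equality for $\Phi_3$ when the weights are equal. Also $\Phi_1\ge\Gamma\log2$ and $w_a\le2/\pi_a$. □

### A.2. Results used from the literature

Write $P_n$ for the empirical measure. Our classes have finite-dimensional Borel parametrizations, so their suprema are measurable after completion.

**(T1) Symmetrization and Dudley's bound** [18, Sections 2.2–2.3]. If $\sup_{h\in\mathcal H}P_nh^2\le\varsigma^2$, where $\varsigma$ may be random, then
$$
E\sup_{\mathcal H}|(P_n-P)h|\le\frac C{\sqrt n}\,E\int_0^\varsigma\sqrt{1+\log N(r,\mathcal H,L_2(P_n))}\,dr.
$$

**(T2) Talagrand's inequality** [5]. If $|h|\le b$ and $Ph^2\le\varsigma^2$ on $\mathcal H$, then with probability at least $1-\exp(-y)$,
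$$
\sup_{\mathcal H}(P_n-P)h\le2E\sup_{\mathcal H}|(P_n-P)h|+C\varsigma\sqrt{y/n}+Cby/n.
$$

**(T3) Intersections of halfspaces** [6, Theorem 1]. For $d\ge4$ and $k\ge1$, intersections of $k$ halfspaces shatter some set of at least $cdk\log(1+k)$ points in $\mathbb R^d$.

### A.3. Two lemmas

The first lemma uses the sampling argument of Dudley [9].

**Lemma S1.** *Consider the maps sending $x\in\mathbb R^p$ to the leftmost maximizer of $q$ affine functions. Under any probability measure, they have an $\epsilon$-cover in disagreement probability of log cardinality at most $Cpq\log(2q/\epsilon)$, for $0<\epsilon<1$.*

*Proof.* Let $k=q(p+1)$, and take $M$ maps that are pairwise more than $\epsilon$ apart. We may assume $r=(\log M)/k>1$. With positive probability, $N=\lceil2\epsilon^{-1}\log M\rceil$ random points distinguish all pairs.

The labels of these points are determined by the signs of at most $Nq^2$ linear forms in $k$ parameters. The count of faces of a hyperplane arrangement gives
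$$
M\le\sum_{i\le k}2^i\binom{Nq^2}{i}\le(CNq^2/k)^k.
$$
Thus $r\le\log(Cq^2/\epsilon)+\log r$, and $\log r\le r/2$. A maximal separated set is the required cover. □

**Lemma S2.** *Attach numbers $m_z\ge0$ to the nodes. Let $M_z=\sum_{z'\preceq z}m_{z'}$, and suppose the total $M$ is positive. There are numbers $b_z$, positive exactly when $m_z>0$ and zero otherwise, and a probability $Q$ on the leaves such that:*

1. *the $b_z$ sum to at most 1 along every path from the root;*
2. *$b_z\le m_z/M_z$ and $b_zQ(z)=m_z/M$ when $m_z>0$, where $Q(z)=Q\{a:a\preceq z\}$;*
3. *$\sum_zm_z\log(1/b_z)\le\sum_zm_z\{1+\log(M_z/m_z)\}$, summing over $m_z>0$.*

*Proof.* For $m_z>0$, use the stick-breaking weights
$$
b_z=\frac{m_z}{M_z}\prod_{v\succ z}\Big(1-\frac{m_v}{M_v}\Big).
$$
Path sums telescope, which gives the first claim. Define $Q$ by a walk that moves from $v$ to its child $c$ with probability $M_c/(M_v-m_v)$, and arbitrarily if the denominator is zero. Multiplying the transition probabilities gives the second claim. In the third claim, the products contribute
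$$
\sum_{v:M_v>m_v}(M_v-m_v)\log\frac{M_v}{M_v-m_v}\le\sum_vm_v.\qquad\square
$$

## Appendix B: Proof of conclusions in Section 3

### B.1. Proof of Theorem 1

Fix $x$ and $v$. Let $G$ be the generator of the chain at $v$, and let $\boldsymbol\mu=(\mu_c)$ be the row vector of means of the children. Differentiation gives $\nabla L_v=\boldsymbol\mu G$.

At a minimizer this gradient vanishes, because each $L_v$ is minimized separately and is invariant under a common shift of its scores. The chain is irreducible, so $\sigma\propto\boldsymbol\mu$ and $\varrho_c=\mu_c/\mu_v$. The product along the path to $a$ is then $\mu(x,a)/E(R\mid X=x)$. This proves (a).

For (b), let $\eta$ be the conditional excess surrogate risk, and let $r=\max_a\mu(x,a)-\mu(x,\tilde D_f(x))$. We claim that $r\le C\sqrt\eta$. Since $r\le2$, we may assume $\eta\le1$.

Then $L_v(g)\le L_v(0)+1$. The loss is bounded below and tends to infinity at $-\infty$, so all differences between sibling scores lie in a fixed compact interval. The gradient is bounded and Lipschitz near such scores. A gradient step therefore gives $\|\nabla L_v\|^2\le C\eta$.

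By irreducibility and compactness, the entries of $\sigma$ are bounded away from zero, and $z\mapsto zG$ has a uniformly bounded inverse on vectors with zero sum. Apply this to $z=\boldsymbol\mu-\|\boldsymbol\mu\|_1\sigma$, for which $zG=\nabla L_v$. It follows that
$$
|\log\varrho_c-\log(\mu_c/\mu_v)|\le C\sqrt\eta.
$$
Summing along the selected path and an optimal path proves the claim.

We finish by the usual margin argument [2]. Since $r>0$ implies $r\ge\Delta$, for every $t>0$,
$$
Er\le(C_0t^\gamma Er^2)^{1/2}+Er^2/t.
$$
Use $Er^2\le Ce_V(f)$ and, when $e_V(f)>0$, take $t=e_V(f)^{1/(2+\gamma)}$. □

### B.2. Proof of Theorem 2

We group treatments by weight and approximate each decision only on the patient–treatment pairs for which it still matters. Bounds for trees that use the distribution of observations over the leaves go back to Golea et al. [11]. Here the decisions are not examined from the top down. They are examined in an order determined by the design.

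**Construction.** Apply Lemma S2 twice.

- Take $m_u=W_v$ for $u\in\mathrm{Side}(v)$, and zero at all other nodes. Then $M_u=W_v+\Gamma_u$. Call the resulting numbers $b_u$.
- Take $m_v=\sum_{u\in\mathrm{Side}(v)}W_u$ at internal nodes, and zero at leaves. Then $M_v\le\Gamma_v$. Call the resulting numbers $b'_v$.

The lemma gives
$$
\sum_v\sum_{u\in\mathrm{Side}(v)}\{W_v\log(1/b_u)+W_u\log(1/b'_v)\}\le2\Gamma+\Phi_2+\Phi_3\le C\Phi.\tag{B.1}
$$

Fix a value $t$ taken by the weights, and let $B_t=\{a:w_a=t\}$. Let $K_z^t$ count the leaves $a\in B_t$ with $a\preceq z$. Let $\mathcal T_t$ be the set of internal nodes with $K_v^t\ge1$; these satisfy $W_v\ge t$. For $v\in\mathcal T_t$ put
$$
\eta_v=\frac{t}{2W_v(1+h_v)^2},\qquad\rho_v=\frac{\eta_v}{q_vK_v^t}.
$$
Nodes on a path that have the same $W_v$ have distinct values of $h_v$. The ratios $W_v/t$ are powers of two. Hence
$$
\sum_{v\succ a}\eta_v\le1\qquad(a\in B_t).\tag{B.2}
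$$

For $u\in\mathrm{Side}(v)$, put $\beta_u=b'_v$ if $K_u^t\ge1$, and $\beta_u=b_u$ otherwise. For the principal child, let $\beta$ be the minimum of these numbers. For any child $c$, let $j(c)$ be the least integer $j\ge0$ with $\rho_v^{2^j}\le\rho_v\beta_c$.

A *test* is a pair $\tau=(v,j)$, with $v\in\mathcal T_t$ and $j\ge0$, for which the set of children $S_\tau=\{c:j(c)\ge j\}$ is nonempty. Its *level* is $\kappa_\tau=\rho_v^{2^j}$.

The test *concerns* $a\in B_t$ if $a\preceq c$ for some $c\in S_\tau$. Under $f$, it *blocks* $(x,a)$ if that child $c$ is not the leftmost maximizer of the scores in $S_\tau$ at $x$. The test $(v,0)$ includes all children of $v$, so $D_f(x)=a$ exactly when no test blocks $(x,a)$. By (B.2),
$$
\sum_{\tau\text{ concerning }a}\kappa_\tau\le\sum_{v\succ a}2\rho_v\le1.\tag{B.3}
$$

Order the tests by increasing level. Let $\tau_f(x,a)$ be the first test that blocks $(x,a)$, or $\infty$ if none does. With $\kappa_\infty=1$, define
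$$
\varphi_f^t(x,a)=\kappa_{\tau_f(x,a)},\qquad H_t=p\sum_\tau|S_\tau|\log(1/\kappa_\tau).
$$
Note that $H_t\ge2$.

**Lemma S3.** *For all $f$ and $x$, $\sum_t\sum_{a\in B_t}\varphi_f^t(x,a)\le2$. Moreover, $\sum_ttH_t\le Cp\Phi$.*

*Proof.* The leaf $D_f(x)$ contributes 1 to the first sum. For another leaf $a\in B_t$, let $v$ be the node where the two paths separate. Let $u$ be its child toward $D_f(x)$, and $c$ its child toward $a$.

The test $(v,\min\{j(u),j(c)\})$ blocks $(x,a)$. Thus
$$
\varphi_f^t(x,a)\le\rho_v\max(\beta_u,\beta_c)\le\rho_v(b_u+b'_v).
$$
For the second inequality, consider two cases. If $c$ is a side child, then $\beta_c=b'_v$, and $\beta_u$ either equals $b_u$ or is at most $b'_v$. If $c$ is principal, then $\beta_c\le\beta_u\in\{b_u,b'_v\}$.

At each $v$ we have $\sum_tK_v^t\rho_v\le1/8$, where $\rho_v$ depends on $t$. The numbers $b_u+b'_v$ sum to at most 2 along the path to $D_f(x)$. This proves the first claim.

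For the second, minimality of $j(c)$ gives $2^{j(c)}\log(1/\rho_v)\le2\log\{1/(\rho_v\beta_c)\}$. Summing a geometric series in $j$ yields
$$
H_t\le8p\sum_{v\in\mathcal T_t}\sum_{u\in\mathrm{Side}(v)}\{\log(1/\rho_v)+\log(1/\beta_u)\}.
$$
Multiply by $t$ and sum over $t$. The term $\log(1/b_u)$ occurs only for $t\le W_v$, and the term $\log(1/b'_v)$ occurs for $u$ only when $t\le W_u$. By (B.1), the terms involving $\beta$ total at most $Cp\Phi$.

For the terms involving $\rho$, the inequality $\log x\le x$ gives
$$
d_v\log K_v^t\le d_v\log(d_v/\eta_v)+K_v^t\eta_v.
$$
By (B.2), $\sum_{v\in\mathcal T_t}K_v^t\eta_v\le|B_t|\le2\sum_{v\in\mathcal T_t}d_v$. Since $q_v\le1+h_v$, these terms total at most
$$
Cp\sum_vd_v\sum_{t\le W_v}t\{\log(W_v/t)+\log(1+h_v)\}\le Cp\Phi_1.\qquad\square
$$

**Lemma S4.** *Let $\nu$ be a finite measure on $\mathbb R^p\times B_t$, and let $0<\epsilon\le1/2$. There is a family of at most $\exp\{CH_t\log(1/\epsilon)\}$ maps such that, for each affine $f$, some member $\tilde\tau$ satisfies*
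$$
\nu(\tilde\tau\ne\tau_f)\le2\epsilon\,\nu(\varphi_f^t).
$$

*Proof.* Process the tests in order. At $\tau$, let $O_\tau$ be the set of pairs that it concerns and that no earlier approximated test has blocked. Apply Lemma S1 to the normalized covariate marginal of $\nu$ on $O_\tau$. Replace the maximizer in $S_\tau$ by an approximation from a cover of radius $\epsilon\kappa_\tau^2$. If $\nu(O_\tau)=0$, use a fixed map.

Each cover depends only on the earlier choices. Since $\kappa_\tau\le1/q_v$, multiplying the sizes of the covers gives the stated cardinality.

Let $\tilde\tau$ be the first approximated test that blocks a pair, and put $\tilde\varphi=\kappa_{\tilde\tau}$. If $\tilde\tau\ne\tau_f$ at a pair, the earlier of these two tests was approximated incorrectly there, and the pair lies in its set $O_\tau$. The ordering ensures $\tilde\varphi\ge\kappa_\tau$ on $O_\tau$. By (B.3),
$$
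\nu(\tilde\tau\ne\tau_f)\le\epsilon\sum_\tau\kappa_\tau^2\nu(O_\tau)\le\epsilon\nu(\tilde\varphi)\le\epsilon\nu(\varphi_f^t)+\epsilon\nu(\tilde\tau\ne\tau_f).
$$
Rearranging proves the lemma. □

Now set
$$
\chi_f(x,a)=I\{D_f(x)=a\}-I\{D_0(x)=a\},\qquad Y=R/\Pr(A|X).
$$
Let $\tilde Y=Y-s|Y|$ when $A=D_0(X)$, and $\tilde Y=Y+s|Y|$ otherwise. Then $\tilde Y\chi_f=Y\chi_f+s|Y\chi_f|$, and $\tilde Y$ does not depend on $\hat\pi$.

The next lemma follows the localization method of [3, 16], localizing in $\varphi_f^t$ as well as in $\chi_f$.

**Lemma S5.** *Fix a measurable $G\subset\mathbb R^p$, $0<\theta\le1$, $\lambda\ge1$ and $y\ge0$. With probability at least $1-\exp(-y)$, all affine $f$ satisfy*
$$
(P_n-P)(\tilde Y\chi_fI_G)\le2\theta P(G\cap\{D_f\ne D_0\})+\frac{2\theta P(G)}\lambda+\frac{C\{p\Phi\log(2\lambda)+Wy\}}{n\theta}.
$$

*Proof.* Fix $t$, and put $H=H_t\log(2\lambda)\ge1$. Define
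$$
\omega=\frac{I(X\in G,A\in B_t)}{\Pr(A|X)}\le t,\qquad\nu(h)=P(\omega h),\qquad\nu_n(h)=P_n(\omega h).
$$
Let $\psi_f=|\chi_f|+\varphi_f^t/\lambda$. For $r>0$ put
$$
\mathcal F_r=\{f:\nu(\psi_f)\le r\},\qquad\Lambda=\sup_{\mathcal F_r}\nu_n(\psi_f).
$$

Consider two families indexed by $\mathcal F_r$: the functions $h_f=\tilde Y\chi_fI_{G\times B_t}$ and the functions $\omega\psi_f$. Members of both are bounded by $2\omega$, have empirical second moment at most $4t\Lambda$, and depend on $f$ only through $\tau_f$.

Apply Lemma S4 to $\nu_n$. Replacing $\tau_f$ by $\tilde\tau$ changes either function by at most $(32t\epsilon\lambda\Lambda)^{1/2}$ in $L_2(P_n)$. For $0<\zeta\le2$, the entropy at radius $\zeta(t\Lambda)^{1/2}$ is thus at most $CH_t\log(32\lambda/\zeta^2)$. By (T1) and Jensen's inequality, both families have expected maximal deviation at most $C(tH\,E\Lambda/n)^{1/2}$.

For the second family this gives $E\Lambda\le r+C(tH\,E\Lambda/n)^{1/2}$, whence $E\Lambda\le2r+CtH/n$. For the first family, $|h_f|\le2t$ and $Ph_f^2\le4tr$. By (T2), with probability at least $1-\exp(-y')$,
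$$
\sup_{\mathcal F_r}(P_n-P)h_f\le C\sqrt{\frac{tr(H+y')}n}+\frac{Ct(H+y')}n.\tag{B.4}
$$

Put $y_t=y+1+\log_2(W/t)$. For $k\ge0$, use (B.4) with
$$
r=r_k=2^kC_1\frac{t(H+y_t)}{n\theta^2},\qquad y'=y_t+k+1.
$$
Then $t(H+y')/n\le2\theta^2r_k/C_1$. If $C_1$ is large, the right side of (B.4) is at most $\theta r_k/2$. For each $f$, choose the least $k$ with $f\in\mathcal F_{r_k}$. With probability at least $1-\exp(-y_t)$, all $f$ then satisfy
$$
(P_n-P)h_f\le\theta\nu(\psi_f)+\frac{Ct(H+y_t)}{n\theta}.
$$

Finally, sum over $t$. The failure probabilities total at most $\exp(-y)$, and $\sum_tty_t\le CW(y+1)$ with $W\le C\Phi$. The terms $\nu(|\chi_f|)$ total $2P(G\cap\{D_f\ne D_0\})$. Lemma S3 bounds the remaining terms. □

**Completion of the proof.** Write $\hat D=D_{\hat f}$. On the event $\hat s\le s$,
$$
0\le\hat{\mathcal V}(\hat D)-\hat{\mathcal V}(D_0)\le P_n(\tilde Y\chi_{\hat f}).
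$$
For every $f$, $P(\tilde Y\chi_f)\le e(D_0)-e(D_f)+2sP(D_f\ne D_0)$. Therefore
$$
e(\hat D)\le e(D_0)+2sP(\hat D\ne D_0)+(P_n-P)(\tilde Y\chi_{\hat f}).\tag{B.5}
$$

For (a), we may assume $\delta_0\le1$, since excess risks are at most 2. Apply Lemma S5 with $G=\mathbb R^p$, $\lambda=1$ and $\theta=\delta_0$.

For (b), put $\delta=\delta_\gamma+s$ and again assume $\delta\le1$. Let
$$
G_0=\{\Delta\le16\delta\},\qquad G_i=\{2^{i+3}\delta<\Delta\le2^{i+4}\delta\}\quad(i\ge1).
$$
On each nonempty $G_i$, apply Lemma S5 with $\theta_i=2^i\delta\le1$, $\lambda_i=2^{i(2+\gamma)}$ and confidence parameter $y+i+1$.

For $i\ge1$ we have $2\theta_i+2s\le\Delta/2$ on $G_i$. Also
$$
E[\Delta(X)I\{D(X)\ne D_0(X)\}]\le e(D)+e(D_0)
$$
for every rule $D$. Hence (B.5) gives
$$
e(\hat D)\le e(D_0)+\frac{e(\hat D)+e(D_0)}2+4\delta P(G_0)+\sum_{i\ge0}\Big\{\frac{2\theta_iP(G_i)}{\lambda_i}+\frac{C(1+i)\delta^{2+\gamma}}{\theta_i}\Big\}.
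$$
By Assumption B, $P(G_i)\le C_0(2^{i+4}\delta)^\gamma$. The last two terms are therefore at most $C\delta^{1+\gamma}$, and rearranging proves (b). □

### B.3. Proof of Theorem 3

All rewards below take the values $\pm1$. For means $m,m'\in[-1/2,1/2]$, the Kullback–Leibler divergence between two such rewards is at most $C(m-m')^2$. We bound the average risk under a finite prior. Within each construction, the covariate law and the propensity scores are fixed.

At least one $\Phi_i$ is at least $\Phi/3$. For equal $\pi_a$, this is true of $\Phi_3$.

**Case 1: $\Phi_1\ge\Phi/3$.** For each leaf $a$, put $n_a=\sum_{v:a(v)=a}d_v$. Since $h_v\le n_{a(v)}$,
$$
\Phi_1\le\sum_aw_an_a\log(1+n_a).
$$
For $n_a\ge1$, (T3) provides $N_a\ge cpn_a\log(1+n_a)$ points of $\mathbb R^{p-2}$ shattered by intersections of $n_a$ halfspaces. Call them group $a$.

Number the leaves consecutively, listing principal subtrees first. Represent a point $x'$ of group $a$ by $(x',z,z^2)$, where $z$ is the number of $a$.

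We claim that a rule in $\mathfrak D$ can assign $a$ to exactly a prescribed subset of group $a$, simultaneously for all groups. Distribute the $n_a$ halfspaces defining that subset among the side children of the nodes with $a(v)=a$. Write them as $\{\psi<0\}$, with $\psi$ affine and nonzero on the group.

At $v$, let $l_0<\dots<l_{d_v}$ be the first leaf numbers of its children, so that $l_0$ is the number of $a(v)$. Use the scores $g_0=0$ and
$$
g_i=\psi_i(x')+L(z-l_0)\sum_{j=1}^i(z-l_j+\tfrac12),\qquad1\le i\le d_v.
$$
They are affine in $(x',z,z^2)$. For large $L$, a point of group $a\preceq v$ with $a\ne a(v)$ moves toward $a$. A point of group $a(v)$ moves to the principal child exactly when all $\psi_i(x')<0$. This proves the claim.

Give each point of group $a$ probability $w_a/\sum_{a'}N_{a'}w_{a'}$. At that point, let $a$ have propensity exactly $\pi_a$, and give any surplus probability to another leaf. Let $a$ have mean $\pm\epsilon$, with independent uniform signs across points, and let all other means be zero. By the claim, $\mathfrak D$ contains an optimal ITR.

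Changing one sign gives a divergence between sample laws of at most $Cn\epsilon^2/(p\Phi)$, because $\pi_aw_a\le2$. Choose $\epsilon^2=c\min(1,p\Phi/n)$ so that this divergence is at most $1/2$. By Pinsker's inequality, any estimate of that sign errs with probability at least $1/4$. The average excess risk is therefore at least $\epsilon/4$.

**Cases 2 and 3: $\Phi_2\ge\Phi/3$ or $\Phi_3\ge\Phi/3$.** For part (a), take $\gamma=0$ below.

*Step 1: allocating covariate mass.* For $u\in\mathrm{Side}(v)$, put $(z_u,c_u)=(u,W_v)$ in Case 2 and $(z_u,c_u)=(v,W_u)$ in Case 3. Define
$$
r_u=\Gamma_{z_u}/c_u,\qquad l_u=c_u\log(3+r_u).
$$
Apply Lemma S2 with $m_z=d_zW_z+\sum_{u:z_u=z}l_u$. Both $M$ and $\sum_ul_u$ are of order $\Phi$.

Let $\bar b_u=b_{z_u}l_u/m_{z_u}$. Since $M_{z_u}\ge\Gamma_{z_u}+c_u$, the lemma gives
$$
\bar b_u\le\frac{\log(3+r_u)}{1+r_u},\qquad\bar b_uQ(z_u)=\frac{l_u}M,\qquad\sum_{u:z_u\succeq a}\bar b_u\le1
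$$
for every leaf $a$. Put $k_0=3^{16}$ and $k_u=\lceil k_0/\bar b_u\rceil$. Then $k_u\ge\max\{k_0,(3+r_u)^{1/2}\}$.

Partition $[0,1]$ into intervals $I_a$ of length $Q(a)$, in the order of the leaves. For a node $z$, let $I_z$ be the union of the intervals of its leaves. Call $a$ the *home* leaf of the points of $I_a$.

Each $u\in\mathrm{Side}(v)$ receives an interval $J_u\subset I_{z_u}$ and a *target* leaf of weight at least $c_u$.

- In Case 2, and in Case 3 when $Q(u)>Q(v)/2$, call $u$ *outward*. Take $J_u=I_u$ and target $a(v)$.
- Otherwise call $u$ *inward*. Take target $a(u)$, and let $J_u$ be the part of $I_v$ on one side of $I_u$. Use the same side for all inward children of $v$, namely the side that makes $\sum|J_u|/k_u$ larger.

For an inward child, the two sides have total length at least $Q(v)/2$. Consequently,
$$
\frac{|J_u|}{k_u}\le\frac{l_u}M,\qquad\sum_u\frac{|J_u|}{k_u}\ge\frac{\sum_ul_u}{8k_0M}\ge c.\tag{B.6}
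$$

Let $p'=\lfloor p/2\rfloor-1$. Split each $J_u$ of positive length into $p'$ equal segments, and each segment into $k_u$ equal blocks. Select one block per segment, uniformly and independently. Let $E_u$ be the union of the selected blocks, so that $|E_u|=|J_u|/k_u$.

The endpoints of all intervals and all blocks cut $[0,1]$ into finitely many cells. Represent a cell with midpoint $z$ by the covariate vector $(z,z^2,\dots,z^p)$, and give it probability $\epsilon^\gamma$ times its length. Put the remaining probability at $z=2$. At that point, the leaf $a(\text{root})$ has mean 1 and all other leaves have mean 0, and we call $a(\text{root})$ home. At every support point, each leaf $a$ other than the home leaf has propensity $\pi_a$.

*Step 2: an optimal rule in $\mathfrak D$.* Give principal children the score zero. Give a side child $u$ a polynomial score that is positive on $I_u\setminus E_u$ if $u$ is outward, positive on $I_u\cup E_u$ if $u$ is inward, and negative at all other support points. Each of these sets consists of at most $p'+1$ intervals, so degree $2p'+2\le p$ suffices.

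The support is finite, so the scores at $v$ can be rescaled to impose any priority among positive scores. If the inward intervals lie to the left, let the rightmost positive score win. Otherwise let the leftmost win. An inward child with a positive score then always beats the child containing the home leaf.

Call the resulting rule $D^\circ$. A point follows its home path until it reaches a node $v$ such that it lies in $E_u$ for some $u\in\mathrm{Side}(v)$. It then enters a subtree whose interval does not contain it. All side scores in that subtree are negative at the point, so it follows principal children from there.

Thus $D^\circ(x)$ is the home leaf if $x$ lies in no $E_u$. Otherwise it is the target of some $u$ with $x\in E_u$. The targets of the intervals $J_u$ containing a given point are distinct and differ from its home leaf, because they lie in disjoint subtrees off the home path.

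*Step 3: the means.* On $[0,1]$, use one of three models.

- For (a), the home leaf has mean 0, the target of every $u$ with $x\in E_u$ has mean $\epsilon$, and all other leaves have mean $-\epsilon$.
- For (b), the home leaf has mean 0, the leaf $D^\circ(x)$ has mean $\epsilon$ if it is not home, and all other leaves have mean $-\epsilon$.
- For (b) with $\pi_a=1/K$, the leaf $D^\circ(x)$ has mean $\epsilon$ and all other leaves have mean 0.

In each model $D^\circ$ is optimal. In the last two, $\Delta\ge\epsilon$ on $[0,1]$, so Assumption B holds with $C_0=1$.

In the third model, every node of the optimal path has a larger conditional mean than its siblings. The same is true of the conditional mean of $R\,I(R<0)=(R-1)/2$. These two statements are Assumptions 1–2 of [10].

*Step 4: the selected blocks cannot be located.* Fix a segment of $J_u$, condition on all other selections, and let $U$ index its selected block. Use as a reference the law obtained by selecting no block in this segment.

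The two models differ only on block $U$. There they differ in the means of at most two leaves, each with propensity at most $2/c_u$. By (B.6), the mutual information $\mathcal I$ between $U$ and the sample satisfies
$$
\mathcal I\le\frac{Cn\epsilon^{2+\gamma}\,l_u}{p'Mc_u}\le\frac{Cn\epsilon^{2+\gamma}}{p\Phi}\log k_u.
$$
Choose $\epsilon^{2+\gamma}=c\min(1,p\Phi/n)$, with $c$ depending only on $\gamma$, so that $\epsilon\le1/2$ and $\mathcal I\le(\log k_u)/16$.

Let $\check E_u$ be the union of the cells in $J_u$ where $\check D$ recommends the target of $u$. Let $\alpha_j$ be the fraction of block $j$ covered by $\check E_u$, and put $\zeta=\alpha_UI(\sum_j\alpha_j\le2)$. Within the segment, the symmetric difference of $\check E_u$ and $E_u$, measured in block lengths, is
$$
1-2\alpha_U+\sum_j\alpha_j\ge1-2\zeta.
$$

If $U$ were independent of the sample, we would have $E\zeta\le2/k_u$, and hence $Ek_u^\zeta\le3$ by convexity. The variational inequality for relative entropy therefore gives, under the actual joint law,
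$$
E\zeta\le\frac{\mathcal I+\log3}{\log k_u}\le\frac18.
$$
Summing over segments yields $E|\check E_u\triangle E_u|\ge\tfrac34|E_u|$.

*Step 5: the risk.* Let $E_u^\circ$ be the part of $E_u$ that lies in no other $E_{u'}$. By independence and the path sums of $\bar b$,
$$
E|E_u\setminus E_u^\circ|\le|E_u|/k_0.
$$
In all three models, $\check D$ loses at least $\epsilon$ on each set $E_u^\circ\setminus\check E_u$ and on each set $\check E_u\setminus E_u$. Each of these two families is disjoint, the second because the targets at a point are distinct. Hence
$$
E\,e(\check D)\ge\frac{\epsilon^{1+\gamma}}2\Big(\frac34-\frac1{k_0}\Big)\sum_u|E_u|\ge c\,\epsilon^{1+\gamma}
$$
by (B.6). This proves both parts. □

### B.4. Proof of Corollary 1

The lower bound is Theorem 3(a). For the upper bound, take $s=0$ in Theorem 2(a), integrate over $y$, and use $W\le\Gamma\le\Phi/\log2$. Then take the infimum over $D_0$, and recall that excess risks are at most 2. □

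## References

[1] Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica* **89** 133–161.

[2] Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *The Annals of Statistics* **35** 608–633.

[3] Bartlett, P. L., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. *The Annals of Statistics* **33** 1497–1537.

[4] Beygelzimer, A. and Langford, J. (2009). The offset tree for learning with partial labels. In *Proceedings of KDD 2009* 129–138.

[5] Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique* **334** 495–500.

[6] Csikós, M., Mustafa, N. H. and Kupavskii, A. (2019). Tight lower bounds on the VC-dimension of geometric set systems. *Journal of Machine Learning Research* **20**(81) 1–8. Preprint arXiv:1807.07924.

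[7] Daniely, A., Sabato, S. and Shalev-Shwartz, S. (2012). Multiclass learning approaches: a theoretical comparison with implications. In *Advances in Neural Information Processing Systems* **25**.

[8] Dembczyński, K., Kotłowski, W., Waegeman, W., Busa-Fekete, R. and Hüllermeier, E. (2016). Consistency of probabilistic classifier trees. In *Proceedings of ECML PKDD 2016*.

[9] Dudley, R. M. (1978). Central limit theorems for empirical measures. *The Annals of Probability* **6** 899–929.

[10] Fan, Y., Lu, X., Zhao, J., Fu, H. and Liu, Y. (2022). Estimating individualized treatment rules for treatments with hierarchical structure. *Electronic Journal of Statistics* **16** 737–784.

[11] Golea, M., Bartlett, P. L., Lee, W. S. and Mason, L. (1998). Generalization in decision trees and DNF: does size matter? In *Advances in Neural Information Processing Systems* **10**.

[12] Hanneke, S., Wang, H. and Xu, M. (2026). Optimal learning under Tsybakov noise. arXiv:2608.08416.

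[13] Jin, Y., Ren, Z., Yang, Z. and Wang, Z. (2022). Policy learning "without" overlap: pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900.

[14] Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* **86** 591–616.

[15] Laha, N., Chapagain, N., Cicherski, V. and Sonabend-W, A. (2025). On Fisher consistency of surrogate losses for optimal dynamic treatment regimes with multiple categorical treatments per stage. arXiv:2505.17285.

[16] Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *The Annals of Statistics* **34** 2326–2366.

[17] Qian, M. and Murphy, S. A. (2011). Performance guarantees for individualized treatment rules. *The Annals of Statistics* **39** 1180–1210.

[18] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

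[19] Wang, Z. (2026). A general theory of outcome weighted learning for individualized treatment rules. arXiv:2603.10204.

[20] Wu, T.-F., Lin, C.-J. and Weng, R. C. (2004). Probability estimates for multi-class classification by pairwise coupling. *Journal of Machine Learning Research* **5** 975–1005.

[21] Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association* **107** 1106–1118.

[22] Zhou, Z., Athey, S. and Wager, S. (2023). Offline multi-action policy learning: generalization and optimization. *Operations Research* **71** 148–183.

[23] Decision-entropy modulus: sharp complexity characterizations for offline bandits. Preprint, arXiv:2612.44285.
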